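# Exponential Lower Bounds for the Nearest Point Algorithm in Positive Polynomial Cubature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $D$ be a compact interval, or the closure of a nonempty bounded open set in two or more dimensions. Let $L$ be a strictly positive functional on the polynomials of degree at most $k\ge4$ on $D$, a space of dimension $n>40$. Wilhelmsen's nearest point algorithm makes at most $(3m)^n$ passes on $mn$ candidate points. We show that for every such $L$, every polynomial basis and every integer $m\ge2$, some set of at most $mn$ points forces at least $m^{n/20-2}$ passes in exact arithmetic. This holds both for Wilhelmsen's ordered search and for the greedy search of Lawson and Hanson.

On an interval the points carry an exact positive rule. In higher dimensions this can be arranged for the ordered search by adding at most $n$ points. The intermediate solutions can then remain, for all of these passes, essentially no better than the best one-point rule.

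## 1. Introduction

Let $\Phi$ be the space of polynomials of total degree at most $k$ on a compact set $D\subset E_r$, and let $L$ be a positive linear functional on $\Phi$. A basis $\varphi_1,\dots,\varphi_n$ determines the vectors

$$M=(L\varphi_1,\dots,L\varphi_n)^T,\qquad e(x)=(\varphi_1(x),\dots,\varphi_n(x))^T.$$

Given a finite list $T\subset D$, the algorithm of Wilhelmsen [11] finds the point nearest to $M$ in the cone generated by $e(T)$. It therefore finds an exact positive rule for $L$ whenever $T$ carries one.

Each pass inserts a point $x$ with $\langle\eta,e(x)\rangle>0$, where $\eta$ is the current residual. We consider two ways of selecting it.

**Rule O.** Take the first such point in the list.

**Rule G.** Maximize $\langle\eta,e(x)\rangle/\nu(x)$, where $\nu$ is a given positive continuous function on $D$. Ties may be broken arbitrarily.

Rule O is the search prescribed in [11, Section 5], where large scalar products are also recommended. Rule G with $\nu=1$ gives the nonnegative least squares algorithm of Lawson and Hanson [8], now a standard tool for constructing positive rules [6], [9].

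Termination is proved in [11] by noting that no subset of $T$ recurs. For $|T|\le mn$ this bounds the number of passes by

$$\sum_{j\le n}\binom{mn}{j}\le(3m)^n.\tag{1}$$

The experiments reported there never needed as many as $3n$ passes. One might hope to explain the difference by the special form of $e(x)$, at least for a good basis and a simple weight function. We show that no choice of region, functional or basis improves (1) by more than a constant factor in the exponent. The precise hypotheses are those of the abstract, and the statements are Theorems 2 and 3.

For unrestricted vectors, exponential examples are known. De Loera, Haddock and Rademacher [4] gave the first for Wolfe's version of the algorithm [12], with points inserted in order of norm. The closest work is that of Disser and Mosis [5]. They make Wolfe's method simulate the simplex method, and deduce exponential bounds for the least-index and greedy rules, among others. In particular, they obtain $2^j+j+1$ Lawson–Hanson insertions for a $(j+3)\times(2j+2)$ matrix.

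Those constructions are free to design the generators and their position relative to the target. Here the target, the inner product and the surface $e(D)$ are all prescribed, and only the points of $D$ may be chosen. Our bound also accounts for the number of candidates: for fixed $n$, it grows like a power of $|T|$ with exponent proportional to $n$.

Section 2 introduces an exchange process for interpolatory rules on the line. A slow instance of this process is outlined in Section 3 and verified in Section 4. Section 5 reproduces that instance inside a given cubature problem, and Section 6 discusses the scope of the result.

## 2. Background and Preliminaries

Throughout, $D$ is a nondegenerate compact interval if $r=1$, and the closure of a nonempty bounded open set if $r\ge2$. Positivity of $L$ means that $Lf>0$ for every nonzero $f\in\Phi$ which is nonnegative on $D$. A *Tchakaloff set* is a set carrying a positive rule exact on $\Phi$. By Davis's theorem ([3]; see [11, Theorems 1 and 2]), every dense sequence in $D$ contains a Tchakaloff set of at most $n$ points.

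We write $S+x$ and $S-x$ for insertion and deletion. If $e(S)$ is linearly independent, let $Q_S$ be the orthogonal projector onto $e(S)^\perp$, and put

$$\eta_S=Q_SM,\qquad \eta_S(x)=\langle\eta_S,e(x)\rangle,\qquad M-\eta_S=\sum_{y\in S}\lambda_S(y)e(y).$$

Then

$$\lambda_S(y)=\eta_{S-y}(y)/\|Q_{S-y}e(y)\|^2.\tag{2}$$

Following Wolfe, call $S$ a *corral* if all these weights are positive.

The algorithm starts at the empty corral. A *pass* from $S$ selects $x$ with $\eta_S(x)>0$ and moves the weights in a straight line from $\lambda_S$ toward $\lambda_{S+x}$. If a weight is about to become negative, the points of weight zero are deleted, and the motion is redirected toward the least squares weights of the remaining set. The pass ends when its destination is reached, zero weights again being deleted. The result is a corral with a smaller residual [11, Section 4].

Now let $X$ be a finite list of distinct real *nodes* with weights $w(x)>0$, and let $\ell f=\sum w(x)f(x)$. For $B\subset X$ define

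$$\omega_B(t)=\prod_{b\in B}(t-b),\qquad \sigma_B(t)=\ell(\omega_B)\,\omega_B(t).$$

We call $\sigma_B(t)$ the *score* of $t$ at $B$. We assume that $(X,w)$ is *nondegenerate*, meaning that $\ell(\omega_B)\ne0$ for all $B\ne X$. An arbitrarily small change of weights achieves this.

Let $I_B$ be the interpolatory rule on $B$, which agrees with $\ell$ in degrees below $|B|$. Its weights are

$$\alpha_B(b)=\sigma_{B-b}(b)/\omega_{B-b}(b)^2.\tag{3}$$

Call $B$ *positive* if all of them are positive.

*Property P1.* Let $B$ be positive and $\sigma_B(t)>0$. If $B+t$ is not positive, then exactly one set $B+t-b$ with $b\in B$ is positive. The weight at $b$ vanishes strictly before any other on the way from $\alpha_B$ to $\alpha_{B+t}$.

*Proof.* The weights $\alpha_{B+t}$ are nonzero, and the one at $t$ is positive. Consider the first point of the segment at which a weight on $B$ vanishes. The rule there is exact in degrees below $|B|$. If its support $B'$ had fewer than $|B|$ nodes, then $\ell(\omega_{B'})$ would vanish. Hence $B'=B+t-b$, and $B'$ is positive. For uniqueness, the rules on $B+t$ exact in degrees below $|B|$ form a line. The nonnegative ones form a segment, and every positive subset of size $|B|$ gives an endpoint. ∎

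A *move* of the *exchange process* selects a node $t$ of positive score. It replaces $B$ by $B+t$ if that set is positive, and otherwise by the set in P1. Rule O selects the first node of positive score, and Rule G selects any node of largest score. The exchanges are primal simplex steps for a discrete moment problem, a class of linear programs studied by Prékopa [10].

The next property follows at once from (3) and P1.

*Property P2.* If $B'=B+t-b$ is positive and $\sigma_{B'}(b)<0$, the move inserting $t$ leads to $B'$.

*Property P3.* The size of $B$ never decreases, and the process is finite.

*Proof.* The errors of $I_B$ and $I_{B+t}$ on the monomial of degree $|B|$ are $\ell(\omega_B)$ and $0$. An exchange therefore multiplies $\ell(\omega_B)$ by a number in $(0,1)$. ∎

*Property P4.* If $B$ and $B'$ are positive, $\sigma_B\le0$ on $B'$, and $\sigma_{B'}\le0$ on $B$, then $B=B'$.

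*Proof.* Suppose $B\ne B'$ and $|B|\le|B'|$. Then $\ell(\omega_B)I_{B'}(\omega_B)<0$. If $|B|<|B'|$, this says $\ell(\omega_B)^2<0$. If the sizes agree, then $I_{B'}(\omega_B)=\ell(\omega_B)-\ell(\omega_{B'})$. Adding the symmetric inequality gives $(\ell(\omega_B)-\ell(\omega_{B'}))^2<0$. ∎

## 3. Description of the Construction

The instance has $K$ nested *levels*. Each level consists of two short windows, one on each side of the origin. The endpoints of the windows are nodes of large weight. Once they belong to $B$, they make the scores inside the windows small, so the window widths decide which level Rule G serves first.

During the long part of the run, $B$ contains three interior nodes of each level, two in one window and one in the other. These nodes advance by overtaking one another. Each overtaking transfers a node from one side of the origin to the other. This changes the sign of $\omega_B$ on all inner levels, which must then travel back across their windows. The work of the levels is thus multiplied. Repeated reversal is the mechanism of the Klee–Minty cube [7] and of deformed products [1]; the task here is to realize it with interpolatory rules.

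Two *triggers* outside the levels start the long run after the process has first come to rest. Because of P4, we need not follow the moves made before that time. Four *guards* make the initial node irrelevant.

To transfer the instance to $D$, we place a very small copy of it on an arc along which the residual of some corral vanishes. Least squares approximation on a shrinking cluster tends to polynomial interpolation, whatever the inner product. This is familiar from flat limits of kernel matrices [2], and it is why the basis does not matter.

## 4. The Construction

Fix $K\ge1$ and an odd integer $\mu\ge3$. For indices $1-\mu\le j\le\mu$ define

$$\theta_j=1-2^{-j}\quad(j\ge1),\qquad \theta_{1-j}=-\theta_j.$$

Choose $\pi_j>0$ such that $\sum\pi_j=1$ and $\sum\pi_j\theta_j=0$ over the even indices, and likewise over the odd indices. This is possible because $\theta_j$ takes both signs in each class.

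Let $\rho_i=R^{i-K}$ and $0<\delta_i\le1/R$ for $0\le i\le K$. We first choose $R$ large, and then choose $\delta_0,\delta_1,\dots,\delta_K$ successively small. Unless otherwise stated, $O$ and $o$ refer to $R\to\infty$ with $K,\mu$ fixed, uniformly in the $\delta_i$.

The *core* consists of the following nodes, listed in this order.

1. The set $Y$ of $5K+3$ *heavy* nodes: $\rho_i(\pm1\pm\delta_i)$ for $0\le i\le K$, and $\rho_i/2$ for $1\le i<K$.
2. The *light* nodes $x_{ij}=\rho_i((-1)^j+\delta_i\theta_j)$ for $0\le i<K$. They are listed by increasing level $i$, and within a level by increasing $|\theta_j|$.
3. The triggers $1$ and $-1$.

With $\Pi_i=\prod_{l=0}^{K-1}\max(\rho_i,\rho_l)^3$, set

$$w(x_{ij})=\frac{\pi_j\rho_i^{1/2}}{\delta_i\Pi_i|\omega_Y(x_{ij})|},\qquad w(1)=\frac2{|\omega_Y(1)|},\qquad w(-1)=\frac1{|\omega_Y(-1)|}.$$

The heavy weights are chosen last, and are large.

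Call $B$ *regular* if it consists of $Y$, three light nodes from each level, and possibly the trigger $1$, where the three indices $a<b<c$ at each level alternate in parity. Congruences of indices are modulo 2.

**LEMMA 1.** *Every regular set $B$ is positive, and $\ell(\omega_B)<0$.*

*Proof.* Both windows of level $l$ contain a light node of $B$. Hence $\omega_{B\setminus Y}(x_{lj})=O(\delta_l\Pi_l)$, and

$$w(x_{lj})\omega_B(x_{lj})=O(\rho_l^{1/2})=o(1).\tag{4}$$

If $1\notin B$, then one node of $B$ lies to the right of $1$, and $8K+2$ lie to the right of $-1$. The triggers thus contribute $-2+o(1)$ and $1+o(1)$ to $\ell(\omega_B)$. If $1\in B$, they contribute $0$ and $-2+o(1)$. In both cases $\ell(\omega_B)<0$. Also,

$$\sigma_B(1)>0>\sigma_B(-1)\qquad\text{if }1\notin B.\tag{5}$$

By (3), the weight at $1$ is positive whenever that node is present. The weight $\alpha_B(y)$ at a heavy node is positive once $w(y)$ is large, since no other heavy node contributes to $\ell(\omega_{B-y})$.

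Now fix a level $i$ and abbreviate $x_{ij}$ to $x_j$. Write

$$\omega_B(x)=F(x)(x-x_a)(x-x_b)(x-x_c).$$

Between light nodes in opposite windows of this level, $F$ has $2+7i+i$ zeros, an even number. It therefore has the same sign at all the $x_j$. Denote that sign by $-\kappa$. The definition of the weights gives

$$w(x_j)F(x_j)=-\kappa\,\pi_j\,\delta_i^{-1}\rho_i^{-5/2}(1+o(1)).$$

Let $y$ be one of $x_a,x_b,x_c$. By (4), a level $l\ne i$ contributes $O(\rho_l^{1/2}/\max(\rho_i,\rho_l))$ to $\ell(\omega_{B-y})$. The triggers contribute $O(1)$. All these terms are $o(\rho_i^{-1/2})$.

Put $\chi=(-1)^a$. We have

$$(x_j-x_b)(x_j-x_c)=2\chi\rho_i^2\delta_i(1+o(1))\cdot\begin{cases}\theta_j-\theta_c,&j\equiv c,\\ \theta_b-\theta_j,&j\equiv b.\end{cases}$$

The conditions on the $\pi_j$ now yield

$$\ell(\omega_{B-x_a})=\kappa\rho_i^{-1/2}\bigl(2\chi(\theta_c-\theta_b)+o(1)\bigr).$$

This has sign $\kappa\chi$, as does $\omega_{B-x_a}(x_a)$. Interchanging $a$ and $c$ shows that $\ell(\omega_{B-x_c})$ and $\omega_{B-x_c}(x_c)$ both have sign $-\kappa\chi$. Finally,

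$$\ell(\omega_{B-x_b})=-\kappa\,\delta_i^{-1}\rho_i^{-1/2}(4+o(1)),$$

and $\omega_{B-x_b}(x_b)$ also has sign $-\kappa$. By (3), all three weights are positive. ∎

We perturb the weights to make the core nondegenerate while keeping these strict inequalities.

Call $\kappa$ the *direction* of the level. At a regular set,

$$\operatorname{sgn}\sigma_B(x_j)=\begin{cases}\kappa\operatorname{sgn}(j-b),&j\equiv b,\\ \kappa(-1)^a\operatorname{sgn}\bigl((j-a)(j-c)\bigr),&j\equiv a.\end{cases}\tag{6}$$

The substitution $j\mapsto1-j$, $\kappa\mapsto-\kappa$ preserves (6) and the comparisons used below. It therefore suffices to treat $\kappa=1$.

A level is *settled* if none of its light nodes has positive score. For $\kappa=1$, the first line of (6) forces $b=\mu-1$ and $c=\mu$. Since $\mu$ is odd, the second line then forces $a=\mu-2$. Conversely, this triple is settled. Thus the settled triple is

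$$(\mu-2,\mu-1,\mu)\ \text{ if }\kappa=1,\qquad(1-\mu,2-\mu,3-\mu)\ \text{ if }\kappa=-1.\tag{7}$$

Suppose that $\kappa=1$ and a node $x_j$ of positive score is inserted. The triple becomes

- $(j,b,c)$ if $j\equiv a$ and $j<b$;
- $(a,b,j)$ if $j\equiv a$ and $j>b$;
- $(a,j,c)$ if $j\equiv b$ and $j<c$;
- $(b,c,j)$ if $j\equiv b$ and $j>c$.

Indeed, each resulting set is regular, and (6) gives the deleted node a negative score there. Lemma 1 and P2 apply.

Call the fourth case, and its counterpart for $\kappa=-1$, a *crossing*. A crossing changes the number of nodes in the right window by one. It reverses the direction of every lower level and of no other level. The other three cases change no direction. Inserting the trigger $1$ reverses all directions.

**LEMMA 2.** *At a regular set with an unsettled level, both rules select a light node of the lowest unsettled level. If that level has direction $1$, the selected index satisfies $j\le\max(b+2,2)$.*

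*Proof.* The first assertion is clear for Rule O. For fixed $R$, the value of $|\omega_B|$ at a light node of level $i$ outside $B$ lies between positive constant multiples of $\delta_i^4$ and $\delta_i^3$. At a trigger it is at most a constant multiple of $\delta_K^2$. The constants do not depend on the $\delta$'s. Choosing these successively small proves the first assertion for Rule G.

The second assertion is trivial if $b=\mu-1$. Otherwise, let $j_0$ be the least index such that $j_0\equiv b$ and $j_0>\max(b,0)$. Its score is positive, and $j_0\le\max(b+2,2)$. All larger indices are listed later, which disposes of Rule O.

For Rule G, there is a number $C>0$, independent of $j$, such that

$$|\omega_B(x_j)|=\begin{cases}C(1-\theta_j^2)|\theta_j-\theta_b|(1+o(1)),&j\equiv b,\\ C\cdot O(\delta_i),&j\equiv a.\end{cases}$$

Thus the indices $j\equiv a$ lose to $j_0$. If $j\equiv b$ and $j>j_0$, then

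$$1-\theta_j^2\le\tfrac13(1-\theta_{j_0}^2),\qquad \theta_j-\theta_b\le2(\theta_{j_0}-\theta_b).$$

The second inequality uses $1-\theta_{j_0}\le\theta_{j_0}-\theta_{j_0-1}$. These indices also lose to $j_0$. ∎

Call a level *reversed* if it would be settled under the opposite direction.

**LEMMA 3.** *Start from a regular set whose levels $0,\dots,i$ are reversed. Under either rule, at least $(\mu-2)^{i+1}$ moves are made before these levels are all settled.*

*Proof.* By Lemma 2, only these levels move until they are all settled. The direction of level $i$ therefore stays fixed, say at $1$. By (7), its largest index $c$ must travel from $3-\mu$ to $\mu$.

Fix $h$ with $3\le h\le\mu$, and consider the first move after which the largest index is at least $h$. The inserted index satisfies

$$h\le j\le b+2\le c+1\le h,$$

where $b,c$ are the values before the move. So $j=b+2=c+1=h$, and the move is a crossing. There are consequently at least $\mu-2$ crossings at level $i$. Each occurs when all lower levels are settled, and leaves them all reversed. Induction on $i$ completes the proof. ∎

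**LEMMA 4.** *Run Rule O on the core from the empty set, or Rule G from any single node other than a trigger. At least $(\mu-2)^K$ moves are made through sets of at most $8K+4$ nodes.*

*Proof.* We claim that the first trigger is selected only when no other node has positive score. This is clear for Rule O. For Rule G, let $B$ be nonempty and contain no trigger, and suppose $\sigma_B(1)>0$.

If $1+\delta_K\notin B$, then all of $B$ lies to the left of $1$, so $1+\delta_K$ has a larger score. If $1+\delta_K\in B$ but $1-\delta_K\notin B$, then $\omega_B(1-\delta_K)/\omega_B(1)\to2$ as $\delta_K\to0$, so $1-\delta_K$ has a larger score. If both belong to $B$, then $|\omega_B(1)|$ is at most a constant times $\delta_K^2$. At every node outside $B$ other than a trigger, $|\omega_B|$ is at least a positive constant times $\delta_K$. These constants are independent of $\delta_K$. The trigger $-1$ is treated in the same way, and the claim follows.

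By P3, the process reaches a set without triggers at which only triggers can have positive score. The regular set $B_0$ without triggers and with all levels settled has the same property. It is obtained from (7) by working downward from level $K-1$. By P4, the two sets coincide.

By (5), the next move inserts $1$. The resulting set has $8K+4$ nodes, and all its levels are reversed. Apply Lemma 3. ∎

It remains to remove the restriction on the initial node.

**THEOREM 1.** *For $K\ge1$ and odd $\mu\ge3$, there is a nondegenerate weighted list of $(2\mu+5)K+9$ nodes with the following property. Rule O from the empty set, and Rule G from any single node, make at least $(\mu-2)^K$ moves through sets of at most $8K+8$ nodes.*

*Proof.* Head the list with the guards $g_1=2$, $g_2=-2$, $g_3=-1$, $g_4=1.9$, and call their set $\Gamma$. By an increasing affine map, move the core into a short subinterval of $(-2,-3/2)$ on which $\omega_\Gamma$ is strictly monotone. Divide each core weight by the value of $|\omega_\Gamma|$ at its node.

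Choose the weights of $g_4,g_3,g_2,g_1$ successively large. We can thereby ensure that, at every set not containing $\Gamma$, the first missing guard has positive score. In particular, the enlarged system is nondegenerate and every initial segment of $\Gamma$ is positive.

For a subset $B$ of the core, the score of a core node $t$ at $\Gamma\cup B$ is $|\omega_\Gamma(t)|$ times its score at $B$ in the core alone. The set $\Gamma\cup B$ is positive exactly when $B$ is. If the subinterval is short enough, every maximizer of the new score maximizes the old one. At $\Gamma$ itself, Rule G selects an extreme node of the core, which is heavy. By Lemma 4, it suffices to show that both rules reach $\Gamma$.

Rule O inserts the guards in turn. Rule G, started at $\{t\}$, first inserts $g_1$ if it is absent, and then $g_2$ if it is absent. Nothing is deleted, since $2-x$ and $H(x)=4-x^2$ are nonnegative at all nodes. There are then four possibilities. In each, the score is given up to a positive factor.

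- At $\{g_1,g_2\}$ the score is $H(x)$, and $g_3$ is selected.
- At $\{g_1,g_2,t\}$ with $t$ in the core, the score is $H(x)(x-t)$. It increases on $[t,-1]$, and $3(-1-t)>0.39(1.9-t)$. So $g_3$ is selected, and P2 shows that $t$ is deleted.
- At $\{g_1,g_2,g_4\}$ the score is $H(x)(1.9-x)$. It increases on $[-2,-1]$, so $g_3$ is selected.
- At $\{g_1,g_2,g_3\}$ only $g_4$ has positive score.

Every case leads to $\Gamma$. ∎

## 5. The Positive Linear Approximation Problem

A *carrier of rank $d$* consists of a corral $S$ and an analytic arc $\gamma$, both in the interior of $D$. We require that $\eta_S(\gamma(t))=0$ identically, that the vectors $Q_Se(\gamma(t))$ span a space of dimension at least $d$, and that one of the following holds:

(a) $r=1$, $\eta_S=0$ and $2|S|\ge n$;

(b) the gradient of $\eta_S(x)$ does not vanish on $\gamma$.

**LEMMA 5.** *Let $(S,\gamma)$ be a carrier of rank $d\ge8K+9$, and let $X$ be the list of Theorem 1. There is a list $T$ of $|S|+|X|$ interior points of $D$ on which both rules make at least $(\mu-2)^K$ passes. The residual norms in these passes can be made arbitrarily close to $\|\eta_S\|$. Both conclusions persist under sufficiently small displacements of the points. In case (a), the list $T$ itself is a Tchakaloff set.*

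*Proof.* Put $v(t)=Q_Se(\gamma(t))$. The Wronskian of linearly independent analytic functions is not identically zero. After a shift of parameter, we may therefore assume that $v(0),\dots,v^{(d-1)}(0)$ are independent. Let $u_j\ne0$ be the component of $v^{(j)}(0)/j!$ orthogonal to the lower derivatives.

For small $\varepsilon>0$ set

$$z_x=\gamma(\varepsilon x)\quad(x\in X),\qquad q=\sum_{x\in X}w(x)e(z_x).$$

For $B\subset X$ write $\hat B=S\cup\{z_b:b\in B\}$.

Let $|B|=j<d$ and $t\in X\setminus B$. By Newton's interpolation formula, $v(\varepsilon t)$ is a combination of the $v(\varepsilon b)$, $b\in B$, plus $\varepsilon^j\omega_B(t)$ times a divided difference of $v$ of order $j$. The span of the $v(\varepsilon b)$ has a basis of divided differences of orders $0,\dots,j-1$. Divided differences of order $l$ tend to $v^{(l)}(0)/l!$. Hence, as $\varepsilon\to0$,

$$Q_{\hat B}e(z_t)=\varepsilon^j\bigl(\omega_B(t)u_j+o(1)\bigr),\qquad Q_{\hat B}q=\varepsilon^j\bigl(\ell(\omega_B)u_j+o(1)\bigr).\tag{8}$$

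In particular, $e(\hat B)$ is independent whenever $|B|\le d$.

Fix $\varepsilon$ and let $\tau>0$ be small. We displace the points, by amounts tending to zero with $\tau$, so that

$$M=\sum_{y\in S}\lambda^\tau(y)e(y)+\tau q+h.\tag{9}$$

Here $q$ is unchanged, $\lambda^\tau\to\lambda_S$, and $h$ is orthogonal to all the displaced vectors $e(y)$ and $e(z_x)$. We keep the same names for the displaced points.

In case (a), the vectors $e(y),e'(y)$, $y\in S$, span $E_n$, because a nonzero member of $\Phi$ cannot have $|S|$ double zeros. The implicit function theorem lets us adjust the points and weights of $S$ to represent $M-\tau q$. This gives (9) with $h=0$, which is an exact positive rule.

In case (b), keep $S$ and take $h=\eta_S-\tau Q_Sq$. The polynomial $\eta_S(x)$ changes sign at each $z_x$. We may therefore move $z_x$ to a nearby zero of $\langle h,e(\cdot)\rangle$.

Let $T$ list $S$ first, followed by the *cluster points* $z_x$ in the order of $X$. By (9), $\eta_{\hat B}=\tau Q_{\hat B}q+h$. Let first $\tau\to0$ and then $\varepsilon\to0$. Equations (2), (3) and (8) give

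$$\frac{\eta_{\hat B}(z_t)}{\tau\varepsilon^{2|B|}}\to\|u_{|B|}\|^2\sigma_B(t)\quad(|B|<d),\qquad \frac{\lambda_{\hat B}(z_b)}\tau\to\alpha_B(b)\quad(|B|\le d).\tag{10}$$

The weights of $\hat B$ on $S$ tend to the original positive weights, and $\eta_{\hat B}$ tends to the original $\eta_S$. Also, $\nu(z_t)\to\nu(\gamma(0))$.

Consider a pass from $\hat B$, with $B$ positive and $|B|<d$. The limiting scores outside $B$ are nonzero, and there are only finitely many comparisons. So, for small $\varepsilon$ and then small $\tau$, either rule selects a point $z_t$ such that the same rule permits $t$ in the exchange process.

If $B+t$ is positive, (10) shows that the pass ends at $\widehat{B+t}$. Otherwise P1 identifies a unique first weight to vanish in the limit, say that of $b$. No weight on $S$ vanishes, since these are positive at both ends of the segment. The algorithm therefore deletes $z_b$, and the pass ends at the corral $\widehat{B+t-b}$. Thus passes follow moves.

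We must still examine the start of the run. Return for a moment to the undisplaced points, and put $p=M-\eta_S$. Let $A$ be $S'$ or $S'+\gamma(0)$, where $S'$ is a proper subset of $S$. Then $\eta_A=\eta_S+Q_Ap$. Since $e(S+\gamma(0))$ is independent,

$$\sum_{y\in S}\lambda_S(y)\eta_A(y)=\|Q_Ap\|^2>0.$$

By continuity, the following holds on $T$ for small parameters. If $A$ omits a point of $S$ and contains at most one cluster point, then $\max_{y\in S}\eta_A(y)$ exceeds a fixed positive constant.

Rule O therefore inserts only points of $S$ until it reaches $S=\hat\varnothing$. For Rule G, note that if $z_x\in A$, then

$$|\eta_A(z_t)|\le\|M\|\,\|e(z_t)-e(z_x)\|\to0.$$

So Rule G never holds two cluster points before it holds all of $S$, and it cannot stop before then. It reaches some $\hat B$ with $|B|\le1$. If $B$ is empty, the next pass makes it a singleton.

Theorem 1 now supplies the required passes. The argument rests on finitely many strict inequalities between continuous functions of the points, so it survives small displacements. ∎

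Write $n_j=\binom{j+r}{r}$, and define

$$d=\begin{cases}\lfloor n/2\rfloor,&r=1,\\ n-n_{\lfloor k/2\rfloor}-n_{\lfloor(k-1)/2\rfloor},&r\ge2.\end{cases}\tag{11}$$

Let $\Delta=\min\{\|M-\lambda e(x)\|:x\in D,\ \lambda\ge0\}$ be the error of the best one-point rule.

**LEMMA 6.** *If $r=1$, there is a carrier of rank $d$ and type (a).*

*Proof.* By compactness, $Lf-\beta\int_Df$ is still positive for small $\beta>0$. By Davis's theorem it is given by a positive rule. Hence $L$ is integration against a positive measure on $D$ with infinite support. Let $S$ be the nodes of its Gauss rule with $\lceil n/2\rceil$ points. They are interior and form a corral with $\eta_S=0$. Any interior subinterval serves as $\gamma$, since its image under $e$ spans $E_n$. ∎

**LEMMA 7.** *If $r\ge2$, $k\ge4$ and $\zeta>0$, there is a carrier of rank $d$ and type (b) with $\|\eta_S\|>\Delta-\zeta$.*

*Proof.* Call a corral of interior points *transversal* if $\nabla\eta_S(y)\ne0$ for some $y\in S$. This is an open condition on its points. Differentiating the least squares error with respect to the position of $y$ gives

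$$\nabla_y\|\eta_S\|^2=-2\lambda_S(y)\nabla\eta_S(y).\tag{12}$$

We first find a transversal corral of one or two points. Since $L\langle M,e(\cdot)\rangle=\|M\|^2>0$, there is an open ball $U\subset D$ on which $\langle M,e(y)\rangle>0$. Every singleton in $U$ is a corral. Put $\bar e=e/\|e\|$.

If no such singleton is transversal, then (12) shows that $\langle M,\bar e(y)\rangle$ is a constant $\beta>0$ on $U$. For distinct $y,z\in U$, the projection of $M$ on their span is then

$$\frac{\beta\,(\bar e(y)+\bar e(z))}{1+\langle\bar e(y),\bar e(z)\rangle}.$$

Thus $\{y,z\}$ is a corral. The squared norm of the projection is $2\beta^2/(1+\langle\bar e(y),\bar e(z)\rangle)$. It exceeds $\beta^2$ and tends to $\beta^2$ as $y\to z$. By (12), there are transversal pairs with $y$ arbitrarily near $z$. In either case we obtain a transversal corral with $\|\eta_S\|>\Delta-\zeta$.

Next we enlarge it to $s=n_{\lfloor k/2\rfloor}$ points. Let $\mathbb F$ be the countable field generated by the entries of $M$ and the coefficients of the basis. Call $S$ *generic* if the coordinates of its points are algebraically independent over $\mathbb F$. An arbitrarily small displacement makes $S$ generic. Evaluations at $n_j$ or fewer generic points are independent on the polynomials of degree at most $j$.

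Suppose $S$ is generic and transversal, with $|S|<s\le n_{k-1}$. Then $e(S+z)$ is independent for every $z\notin S$. Indeed, suppose $f(z)=\sum_{y\in S} c_yf(y)$ on $\Phi$. Take $f=f_1f_2$, where $f_1$ is affine and vanishes at $z$ but nowhere on $S$, and $f_2$ is arbitrary of degree at most $k-1$. This forces all $c_y=0$, which is impossible for $f=1$.

Near a point of $S$ with nonzero gradient, the zeros of $\eta_S(x)$ form a hypersurface across which the sign changes. Since $r\ge2$, this hypersurface contains a point $z_0\notin S$. Take $z$ near $z_0$ with $\eta_S(z)>0$. By (2), $z$ has positive weight in $S+z$. As $z\to z_0$, the other weights tend to $\lambda_S$ and $\eta_{S+z}\to\eta_S$. So $S+z$ is a transversal corral. Repeating this step, we obtain a generic transversal corral of size $s$, still with $\|\eta_S\|>\Delta-\zeta$.

We now show that $\eta_S(x)$ has an irreducible factor of large degree. Its coefficients are rational functions over $\mathbb F$ of the points of $S$, symmetric in those points. Every permutation of the points extends to a field automorphism of $\mathbb C$ fixing $\mathbb F$. This automorphism fixes $\eta_S(x)$ and permutes its irreducible complex factors, up to scalars.

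It follows that the gradient is nonzero at every point of $S$, so each point lies on exactly one factor. Moreover, the relation of lying on the same factor is invariant under all permutations of $S$. There are at most $k$ factors, and $s>k$ because $k\ge4$. Two points therefore share a factor $f$, and hence all do. No nonzero polynomial of degree at most $\lfloor k/2\rfloor$ vanishes on $S$, so $\deg f>\lfloor k/2\rfloor$.

Near a point of $S$, the real zero set of $\eta_S(x)$ is an analytic graph $Z\subset\operatorname{int}D$ over a ball in $E_{r-1}$, and the gradient does not vanish on it. A polynomial vanishing on $Z$ vanishes on the complexified graph. That graph is an open piece of the irreducible hypersurface $f=0$, so the polynomial is divisible by $f$. Consequently

$$\dim\operatorname{span}e(Z)\ge n-n_{k-\deg f}\ge n-n_{\lfloor(k-1)/2\rfloor}.$$

Applying $Q_S$ lowers the dimension by at most $s$, leaving at least $d$.

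Choose $d$ points of $Z$ whose images under $Q_Se$ are independent. Join their parameters by a path in the ball, and approximate it closely by a polynomial path. Its lift to $Z$ is the required arc. ∎

Combining these lemmas with Theorem 1 gives the main result.

**THEOREM 2.** *Let $D$ be as in Section 2, with $k\ge4$ and $n>40$. Let the positive functional $L$, the basis of $\Phi$ and the function $\nu$ be arbitrary. For every integer $m\ge2$, there is a list $T$ of at most $mn$ interior points of $D$ on which Rules O and G each make at least*

$$m^{d/8-2}\ \ge\ m^{n/20-2}$$

*passes, where $d$ is given by (11). If $r=1$, then $T$ is a Tchakaloff set.*

*Proof.* We have $d\ge2n/5$. This is clear for $r=1$. For $r=2$, the ratio $d/n$ is $k/(2k+2)$ for even $k$ and $(k+1)/(2k+4)$ for odd $k$. For larger $r$, use the fact that $n_j/n_k$ decreases with $r$ when $j<k$. In particular, $d\ge17$.

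Take $K=\lfloor(d-9)/8\rfloor$, so that $K\ge1$ and $K\ge d/8-2$. Let $\mu$ be the odd member of $\{m+2,m+3\}$. Lemmas 5–7 give at least $(\mu-2)^K\ge m^K$ passes. Since $|S|+d\le n$,

$$|T|=|S|+(8K+9)+(2\mu-3)K\le n+(2m+3)n/8\le mn.\qquad∎$$

In [11, Section 5], Rule O is applied to an infinite dense sequence, and the intermediate solutions are proposed as approximations when the computation is long. The next theorem limits what can be guaranteed in that setting.

**THEOREM 3.** *Under the hypotheses of Theorem 2, let any dense sequence in $D$ be given, and let $\zeta>0$. One can move at most $(m+1)n$ of its terms to the front so that they form a Tchakaloff set and Rule O makes at least $m^{d/8-2}$ passes. If $r\ge2$, one can also arrange that the residual norm exceeds $\Delta-\zeta$ after that many passes.*

*Proof.* By the stability assertion of Lemma 5, we may replace the points of $T$ by nearby terms of the sequence. List these first. Follow them by the terms not yet listed of a Tchakaloff set of at most $n$ terms. Rule O proceeds exactly as on $T$ for as long as some point of $T$ can be inserted. The bound on the residual follows from Lemmas 5 and 7. ∎

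## 6. Examples and Remarks

Table 1 gives the exponent $K$ obtained in the proof of Theorem 2. In each case at most $mn$ points force at least $m^K$ passes. The second row applies to the hexagon and quarter disc of [11], and the third to its simplex.

**TABLE 1**

| $r$ | $k$ | $n$ | $d$ | $K$ |
|---|---|---|---|---|
| 1 | 99 | 100 | 50 | 5 |
| 2 | 20 | 231 | 110 | 12 |
| 3 | 20 | 1771 | 1265 | 157 |

As $k\to\infty$, the ratio $K/n$ tends to $1/16$ for $r=1$, and to $(1-2^{1-r})/8$ for $r\ge2$. We have not tried to optimize these constants. Together with (1), Theorem 2 shows that the worst case over lists of at most $mn$ points is $m^{\Theta(n)}$, uniformly in the region, the functional and the basis.

The examples use tightly clustered points and exact arithmetic, and we give no bound on the precision needed to specify them. On an interval, the long run takes place when the residual is already small. For $r\ge2$, the list that is slow for Rule G is not claimed to be a Tchakaloff set. Finally, Theorem 3 applies to the nested grids of [11, Section 6] only after finitely many points have been reordered. Whether those grids, in their natural order, admit a polynomial bound is not decided here.
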